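\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bY}{\mathbf{Y}}

\begin{document}

\title{Optimally Scheduled Prescriptions for Decentralized Control with Word-of-Mouth Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study finite-horizon control of a finite system by agents who relay their data over a strongly connected network with fixed delays. The structural theorem of Dave and Malikopoulos for this model lets agents replace data still in transit by beliefs. We show that it fails for some system whenever all link delays are at least two, and we prove a replacement for every strongly connected network. Prescriptions are issued out of chronological order, and the information state is one belief together with the prescriptions not yet executed. With $n$ observation symbols per agent, the best order gives prescriptions with at most $n^w$ entries, where $w$ is an explicit function of the delays. This exponent never exceeds that of the common information approach, and can be smaller by a factor linear in the number of agents. It is also optimal. For a fixed network, a fixed horizon of at least twice the largest delay, and 16 actions per agent, our dynamic program has size $2^{O(n^w)}$. In the worst case, every exact dynamic program whose states and transitions do not depend on the cost, and whose stage costs are linear in it, has size $2^{\Omega(n^w)}$. Under the exponential time hypothesis, no algorithm achieves the exponent $o(n^w)$.
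\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{eams} of vehicles, robots, or sensors often act on a shared process while their measurements are still travelling between them. In a \textit{word-of-mouth} network, each agent forwards everything she learns to her neighbors, and each link adds a delay. Every measurement eventually reaches everyone, but no two agents decide on the same data. A \textit{structural result} for such a team identifies a summary of the data, of a size that does not grow with time, on which optimal decisions can be based.

Structural results for this model split a control law into two steps. Shared data first select a lookup table, called a \textit{prescription}. The agent then applies the table to the rest of her data. A dynamic program (DP) has to search over these tables, so their length governs its complexity. In this paper, we determine how short the tables can be made.

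\subsection{Related Work}

The person-by-person approach optimizes one agent with the others held fixed. In combination with prescriptions, it gives structural results when information is nested \cite{DM21,DVM22}; see also \cite{Peralez}. Private and common information states for a uniform delay were recently studied in \cite{CGD}. Word-of-mouth memories are not nested, and their delays need not be uniform.

The designer's approach \cite{Wit73} treats whole control laws as the actions of a planner. After a static reduction \cite{Wit88}, these laws can be optimized in any order, but the planner's state then involves the entire history.

The common information approach \cite{NMT11,NMT13} lets a coordinator select prescriptions from the data that all agents hold. It covers unequal delays (see, e.g., \cite{MN15}), and it is the best valid result we know for general word-of-mouth networks. We borrow two ideas from this line of work. One is to keep partially evaluated prescriptions in the information state, as the second structural result of \cite{NMT11} does for a uniform delay. The other is to let the coordinator use whatever is known to all remaining decision makers \cite{NT19}. There, the decision makers are taken in a causal order. Our order need not be causal, and it resembles the retiming of circuits \cite{LS91}. Tree decompositions and related representations of team strategies in finite game trees appear in \cite{ZS22,Carminati}.

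The prescription approach of Dave and Malikopoulos \cite{DM19} is our starting point. It aims at shorter tables by giving each agent her own accessible information. Its main theorem states that the accessible information can be replaced by a tuple of beliefs. The same paper asks how the agents should be indexed to minimize computation.

Finally, finite team problems are NP-hard \cite{TA85}. Our lower bounds resolve the dependence on the network. They use the embedding of sparse graphs by routing \cite{Marx,Benes}, and Bondarenko's idea of measuring complexity by cliques in the graph of a polytope (see \cite{Maksimenko}). The DPs that we bound are tropical circuits with scalar multiplications, as studied in \cite{HS26}.

\subsection{Contributions}

All results concern finite systems, a finite horizon, and a strongly connected network with fixed positive link delays.

1) The main theorem of \cite{DM19} is false in general. When all link delays are at least two, restricting to its strategies can double the optimal cost (Proposition~\ref{prop:counter}).

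2) We prove a structural result and a DP for every network and every admissible order of the decisions (Theorem~\ref{thm:struct}). One order gives the compression that \cite{DM19} sought for its first agent (Corollary~\ref{cor:one}). Another recovers the form claimed in \cite{DM19} when that agent reaches everyone in one step (Corollary~\ref{cor:recover}). The belief can be reduced to the ordinary centralized predictor and a finite register (Theorem~\ref{thm:simple}).

3) We find the order that minimizes the longest table. For equal observation alphabets and a horizon of at least twice the largest delay, we give that length in closed form (Theorem~\ref{thm:width}). It improves on the common information approach without bound (Section~V-C).

4) For a fixed network and horizon and at least 16 actions per agent, the logarithm of the size of our DP is optimal, in the worst case and up to a constant factor, among all DPs that are cost-independent in the sense of Definition~\ref{def:dp}. This bound is unconditional. Under the exponential time hypothesis (ETH), the exponent is optimal among all algorithms (Theorem~\ref{thm:lower}).

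\subsection{A Two-Agent System}

Suppose that observations and actions are binary, that data take seven steps from agent 1 to agent 2, and that they take one step back. The last seven observations of agent 1 are private. Thus, the common information approach searches over $2^{2^7}=2^{128}$ tables for her.

Now let the coordinator fix the table of agent 2 for time $t+3$ \textit{before} the table of agent 1 for time $t$. Agent 2 has then been dealt with further into the future, so more of agent 1's observations are known to every decision that remains. As Section~III-C shows, the tables now depend on at most four observations, and each minimization is over at most $2^{16}$ tables. No optimality is lost. The exponent is half the round-trip delay, instead of the larger one-way delay.

\subsection{Organization}

Section II gives the model. Section III presents the counterexample and constructs scheduled prescriptions. Section IV contains the structural results and the best schedule. Section V simplifies the results, proves the lower bounds, and makes the comparison with common information. Section VI concludes.

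\section{Problem Formulation}

We use the model of \cite{DM19}.

\subsection{Network Description}

The agents $\mathcal K=\{1,\dots,K\}$, $K\ge2$, are the vertices of a directed graph whose links have positive integer delays. Let $d^{[j,k]}$ be the least total delay of a path from $j$ to $k$, with $d^{[k,k]}=0$. These numbers satisfy the triangle inequality. We write
\[
D:=\max_{j,k}d^{[j,k]},\qquad \sigma_k:=\sum_{j}d^{[j,k]} .
\]

\subsection{System Description}

At times $t=0,\dots,T$, the state, observations, and actions satisfy
\begin{equation}\label{eq:sys}
X_{t+1}=f_t(X_t,U_t^{1:K},W_t),\qquad Y_t^k=h_t^k(X_t,V_t^k),
\end{equation}
and the team pays $c_t(X_t,U_t^{1:K})\in\mathbb R$. The variables $X_t$, $Y^k_t$, and $U^k_t$ take values in $\mathcal X$, $\mathcal Y^k$, and $\mathcal U^k$. Let $n:=\max_k|\mathcal Y^k|$ and $m:=\max_k|\mathcal U^k|$.

\subsection{Assumptions}

\begin{assumption}
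The network is strongly connected and fixed, and the whole model is known to all agents.
\end{assumption}

\begin{assumption}\label{as:noise}
All variables take finitely many values. The variables $X_0$, $W_t$, and $V_t^k$ are mutually independent.
\end{assumption}

We also take $|\mathcal Y^k|\ge2$, adding an unused symbol if necessary.

\subsection{Information Structure of the System}

The memory of agent $k$ at time $t$ is
\[
M_t^k:=\big\{Y^j_{0:t-d^{[j,k]}},\,U^j_{0:t-d^{[j,k]}-1}:j\in\mathcal K\big\}.
\]
A strategy $\boldsymbol g$ sets $U_t^k=g_t^k(M_t^k)$.

\textbf{Problem 1:} Minimize $\mathcal J(\boldsymbol g):=\EE^{\boldsymbol g}\big[\sum_{t=0}^Tc_t(X_t,U_t^{1:K})\big]$.

Let $O_t^k$ be the set of observations in $M^k_t$. Let $\bY_t$ be the set of all agents' observations up to time $t$, which is empty for $t<0$. For a set $B$ of observations, $\mathcal Y(B)$ is the product of their alphabets and $\|B\|:=|\mathcal Y(B)|$, with $\|\emptyset\|=1$. The following standard reduction (cf. \cite{HC72}) removes the actions from the memories.

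\begin{lemma}\label{lem:obs}
We have $O_s^j\subseteq O_t^k$ if and only if $s+d^{[j,k]}\le t$. Under any strategy, $M_t^k$ and $U_t^k$ are functions of $O_t^k$.
\end{lemma}

\begin{proof}
The inclusion implies $Y_s^j\in O_t^k$, which is the stated inequality. The converse follows from the triangle inequality. For the second claim, use induction on $t$. An action $U_s^j\in M_t^k$ has $s+d^{[j,k]}<t$, so it is a function of $O_s^j\subseteq O_t^k$.
\end{proof}

From now on, we regard control laws as functions of $O_t^k$.

\section{Scheduled Prescriptions}

\subsection{Why Beliefs Are Not Enough}

We mark the objects of \cite{DM19} by hats. They are
\begin{gather*}
\hat A_t^k=\bigcap_{j\le k}M_t^j,\qquad \hat L_t^k=M_t^k\setminus\hat A_t^k,\\
\hat S_t^k=\{X_t\}\cup\bigcup_{j\le k}(M_t^j\setminus\hat A_t^k)\cup\bigcup_{j>k}\hat L_t^j,
\end{gather*}
and $\hat\Pi_t^k=\PP(\hat S_t^k\mid\hat A_t^k)$. The definition in \cite{DM19} also conditions on past prescriptions, which are functions of $\hat A^k_t$. Theorems 1 and 2 of that paper assert the optimality of the form
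\begin{equation}\label{eq:claimed}
U_t^k=g_t^k(\hat\Pi_t^k,\dots,\hat\Pi_t^K,\hat L_t^k).
\end{equation}

\begin{proposition}\label{prop:counter}
Suppose that $d^{[1,j]}\ge2$ for all $j\ne1$. There is a system with optimal cost $1/4$ in which every strategy of the form \eqref{eq:claimed} costs at least $1/2$.
\end{proposition}

\begin{proof}
Let $T=d^{[1,2]}$, and let the actions be binary. The state is $X_t=(\xi,\beta_t)$, where $\xi$ is a uniform bit, $\beta_0=\beta_1=0$, and $\beta_t=U_1^1$ for $t\ge2$. The observation $Y_0^1$ equals $\xi$ flipped with probability $1/4$, and $Y_t^1=\xi$ for $t\ge1$. The other agents observe constants. The only cost is
\[
c_T=\mathbf 1\{U_T^2\ne\xi\}+\mathbf 1\{U_T^2\ne\beta_T\}.
\]
By Lemma~\ref{lem:obs}, $U_T^2$ is a function of $Y_0^1$. Hence $\PP(U_T^2\ne\xi)\ge1/4$. The choice $U_1^1=U_T^2=Y_0^1$ costs exactly $1/4$.

At time 1, the memory of every agent $j\ne1$ is deterministic under any strategy. Thus $\hat\Pi_1^2,\dots,\hat\Pi_1^K$ are constants. The only random component of $\hat S_1^1$ is $\xi$, which agent 1 knows, so $\hat\Pi_1^1$ is a function of $\xi$. Since $\hat L_1^1=\emptyset$, the form \eqref{eq:claimed} forces $U_1^1=\chi(\xi)$ for some $\chi$. If $\chi$ is the identity, the cost is $2\PP(U_T^2\ne\xi)\ge1/2$. Otherwise, it is at least $\PP(\chi(\xi)\ne\xi)\ge1/2$.
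\end{proof}

\begin{remark}
If all link delays are at least two, the hypothesis holds for every indexing of the agents. The example also refutes Theorem 3 of \cite{DM19}, whose connection terms are constants at time 1. The observation $Y_0^1$ says nothing more about the state, but it determines what agent 2 will do later. Step 4.3 in Appendix D of \cite{DM19} drops such data from the cost-to-go.
\end{remark}

\subsection{Construction of Prescriptions}

A \textit{decision} is a pair $a=(k,t)$. We write $O_a=O_t^k$ and $U_a=U_t^k$. There are $R:=K(T+1)$ decisions.

\begin{definition}
A \textit{schedule} is an enumeration $a_1,\dots,a_R$ of the decisions in which $a$ precedes $a'$ whenever $O_a\subsetneq O_{a'}$. We write $a_r=(k_r,t_r)$ and call $r$ a \textit{stage}.
\end{definition}

By Lemma~\ref{lem:obs}, every chronological order is a schedule, and every schedule lists each agent's own decisions chronologically.

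\begin{definition}
The \textit{accessible}, \textit{inaccessible}, and \textit{new information} are
\[
A_r:=\bigcap_{i\ge r}O_{a_i},\quad L_r:=O_{a_r}\setminus A_r,\quad Z_{r+1}:=A_{r+1}\setminus A_r .
\]
The \textit{clock} is $\tau_r:=\min_{i\ge r}t_i$. The \textit{hidden observations} are $H_r:=\bY_{\tau_r}\setminus A_r$.
\end{definition}

\begin{lemma}\label{lem:window}
Every schedule has the following properties.

1) $A_1=\emptyset$, $A_r\subseteq A_{r+1}$, and $\bY_{\tau_r-D}\subseteq A_r\subseteq\bY_{\tau_r}$. If $Y_s^j\in A_r$, then $Y^j_{0:s}\subseteq A_r$.

2) $\tau_1=0$, $\tau_R=T$, and $\tau_{r+1}\in\{\tau_r,\tau_r+1\}$.

3) $t_i<\tau_r+D$ for all $i\le r$.
\end{lemma}

\begin{proof}
1) We have $O_0^k=\{Y_0^k\}$ and $\bY_{t-D}\subseteq O_t^k\subseteq\bY_t$. Moreover, each $O_t^k$ contains an initial segment of each agent's observations. The claims follow by taking intersections.

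2) The first decision of the schedule has time $0$, and the last has time $T$. If $\tau_{r+1}>\tau_r$, then $t_r=\tau_r<T$, and $(k_r,\tau_r+1)$ comes after stage $r$.

3) Choose $i'\ge r$ with $t_{i'}=\tau_r$. If $t_i\ge\tau_r+D$, then $O_{a_{i'}}\subsetneq O_{a_i}$. This gives $i>i'\ge r$.
\end{proof}

The inclusion $A_r\subseteq\bY_{\tau_r}$ is what makes non-chronological schedules work. A table may be selected early, but the data used to select it are influenced only by decisions whose tables have already been selected.

\begin{definition}
A \textit{prescription} at stage $r$ is a map $\Gamma_r:\mathcal Y(L_r)\to\mathcal U^{k_r}$. A \textit{prescription strategy} selects each $\Gamma_r$ as a function of $A_r$, and sets $U_{a_r}=\Gamma_r(L_r)$.
\end{definition}

Since $A_r$ and $L_r$ partition $O_{a_r}$, prescription strategies are exactly the strategies of Problem 1, with their arguments supplied in two steps.

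\begin{definition}
For $i\le r$, the \textit{commitment}
\[
C_{i,r}:\mathcal Y(O_{a_i}\setminus A_r)\to\mathcal U^{k_i}
\]
is obtained from $\Gamma_i$ by substituting the realized values of $L_i\cap A_r$. The \textit{outstanding commitments} are
\[
C_r:=(C_{i,r}:i<r,\ t_i\ge\tau_r).
\]
\end{definition}

Under a given strategy, all commitments at stage $r$ are functions of $A_r$. Note that $C_{r,r}=\Gamma_r$.

\subsection{Illustrative Example}

In the system of Section I-C, $O_t^1=\{Y^1_{0:t},Y^2_{0:t-1}\}$ and $O_t^2=\{Y^1_{0:t-7},Y^2_{0:t}\}$. Away from the ends of the horizon, use the schedule
\[
\dots,(2,t+3),(1,t),(2,t+4),(1,t+1),\dots
\]
For the decision $(2,t+3)$, we get $A_r=\{Y^1_{0:t-4},Y^2_{0:t-1}\}$ and $L_r=Y^2_{t:t+3}$. For the decision $(1,t)$, we get $A_r=\{Y^1_{0:t-3},Y^2_{0:t-1}\}$ and $L_r=Y^1_{t-2:t}$. At the latter stage, $\tau_r=t$ and $H_r=\{Y^1_{t-2:t},Y_t^2\}$. The outstanding commitments give $U_s^2$ as a function of $Y^2_{t:s}$, for $s=t,\dots,t+3$.

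\subsection{The Prescription Problem}

Define the state $S_r:=(X_{\tau_r},H_r)$.

\begin{lemma}\label{lem:state}
There are functions $\hat f_r,\hat h_r,\hat c_r$, not depending on the strategy, such that
\begin{align*}
(S_{r+1},Z_{r+1})&=\hat f_r(S_r,C_r,\Gamma_r,N_r),\\
C_{r+1}&=\hat h_r(C_r,\Gamma_r,Z_{r+1})
\end{align*}
for $r<R$, and the total cost is $\sum_{r=1}^R\hat c_r(S_r,C_r,\Gamma_r)$. The noise $N_r$ has a fixed law and is independent of $(S_r,A_r)$.
\end{lemma}

\begin{proof}
To obtain $C_{r+1}$, append $\Gamma_r$ to $C_r$, substitute the values of $Z_{r+1}$, and delete the entries with time less than $\tau_{r+1}$.

Let $t=\tau_r$. Suppose first that $r<R$ and $\tau_{r+1}=t$. Then $H_{r+1}$ and $Z_{r+1}$ partition $H_r$. We take $N_r$ constant and $\hat c_r=0$.

Otherwise, every decision $a_i$ of time $t$ has $i\le r$. Its commitment is either $\Gamma_r$ or an entry of $C_r$, and the argument of this commitment is contained in $\bY_t\setminus A_r=H_r$. Thus $U_t^{1:K}$ is a function of $(S_r,C_r,\Gamma_r)$, and we set $\hat c_r=c_t(X_t,U_t^{1:K})$. By Lemma~\ref{lem:window}, this case occurs exactly once for each $t$.

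If also $r<R$, take $N_r=(W_t,V_{t+1}^{1:K})$. Then \eqref{eq:sys} gives $X_{t+1}$ and $Y_{t+1}^{1:K}$, and the sets $H_{r+1}$ and $Z_{r+1}$ partition $H_r\cup Y_{t+1}^{1:K}$. Since $A_r\subseteq\bY_t$, the pair $(S_r,A_r)$ is a function of $(X_0,W_{0:t-1},V_{0:t}^{1:K})$. It is independent of $N_r$ by Assumption~\ref{as:noise}.
\end{proof}

\begin{definition}
The \textit{information state} at stage $r$ is $(\Pi_r,C_r)$, where $\Pi_r:=\PP(S_r\mid A_r)$.
\end{definition}

\section{Results}

\subsection{Properties of the Information State}

For a distribution $\pi$ of $S_r$, define
\begin{align*}
P_r(s',z\mid\pi,C,\gamma)&:=\sum_s\pi(s)\,\PP\big(\hat f_r(s,C,\gamma,N_r)=(s',z)\big),\\
\tilde c_r(\pi,C,\gamma)&:=\sum_s\pi(s)\,\hat c_r(s,C,\gamma).
\end{align*}
Let $P_r(z\mid\pi,C,\gamma)$ be the marginal of $z$. When it is positive, let $\tilde f_r(\pi,C,\gamma,z)$ be the pair consisting of the conditional law of $s'$ given $z$ and of $\hat h_r(C,\gamma,z)$.

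\begin{lemma}\label{lem:filter}
Under every strategy, almost surely,
\begin{align*}
\PP(Z_{r+1}=z\mid A_r)&=P_r(z\mid\Pi_r,C_r,\Gamma_r),\\
(\Pi_{r+1},C_{r+1})&=\tilde f_r(\Pi_r,C_r,\Gamma_r,Z_{r+1}),\\
\EE[\hat c_r(S_r,C_r,\Gamma_r)\mid A_r]&=\tilde c_r(\Pi_r,C_r,\Gamma_r).
\end{align*}
\end{lemma}

\begin{proof}
Given $A_r$, the pair $(C_r,\Gamma_r)$ is fixed, $S_r$ has law $\Pi_r$, and $N_r$ is independent of $S_r$. This gives the third identity. It also shows that $(S_{r+1},Z_{r+1})$ has conditional law $P_r(\cdot,\cdot\mid\Pi_r,C_r,\Gamma_r)$. The first two identities follow because $A_{r+1}=A_r\cup Z_{r+1}$.
\end{proof}

\subsection{Structural Results}

Consider the recursion
\begin{multline}\label{eq:dp}
J_r(\pi,C)=\min_{\gamma:\mathcal Y(L_r)\to\mathcal U^{k_r}}\Big\{\tilde c_r(\pi,C,\gamma)\\
+\sum_zP_r(z\mid\pi,C,\gamma)\,J_{r+1}\big(\tilde f_r(\pi,C,\gamma,z)\big)\Big\},
\end{multline}
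where the sum is absent for $r=R$. Let $\psi_r(\pi,C)$ be a minimizer.

\begin{theorem}\label{thm:struct}
For every schedule, the optimal cost of Problem 1 is $J_1(\Pi_1,\emptyset)$. It is attained by
\begin{equation}\label{eq:form}
U_{a_r}=\psi_r(\Pi_r,C_r)(L_r),\qquad r=1,\dots,R.
\end{equation}
The set $H_r$ has at most $KD$ observations, and $C_r$ has at most $KD$ entries. The set $L_r$ and the argument of each entry of $C_r$ have at most $2KD$ observations. Thus the domains in \eqref{eq:form} are bounded independently of $r$ and $T$.
\end{theorem}

\begin{proof}
Put $J_{R+1}=0$. By Lemma~\ref{lem:filter}, every strategy satisfies
\[
\EE\big[\hat c_r+J_{r+1}(\Pi_{r+1},C_{r+1})\mid A_r\big]\ge J_r(\Pi_r,C_r),
\]
with equality if $\Gamma_r=\psi_r(\Pi_r,C_r)$. Take expectations and sum over $r$. This gives $\mathcal J(\boldsymbol g)\ge J_1(\Pi_1,\emptyset)$, where $\Pi_1$ is the law of $(X_0,Y_0^{1:K})$ and does not depend on $\boldsymbol g$.

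Next, start from $(\Pi_1,\emptyset)$ and alternately apply $\psi_r$ and $\tilde f_r$, making arbitrary choices after an event of probability zero. This defines $\Gamma_r$ as a function of $A_r\subseteq O_{a_r}$, so it defines a feasible strategy. By Lemma~\ref{lem:filter} and induction, the computed pairs are the information states of this strategy. Hence equality holds at every stage.

The bounds follow from parts 1 and 3 of Lemma~\ref{lem:window}. All observations concerned have times strictly between $\tau_r-D$ and $\tau_r+D$.
\end{proof}

In \eqref{eq:claimed}, agent 1 acts on beliefs alone. The next result shows what must be added to make such a statement true.

\begin{corollary}\label{cor:one}
Fix an agent $k$. There is an optimal strategy in which $U_t^k$ depends only on the belief $\PP(X_t,\bY_t\setminus O_t^k\mid M_t^k)$ and on the commitments
\[
\mathcal Y(O_s^j\setminus O_t^k)\to\mathcal U^j,\qquad t\le s<t+d^{[k,j]},\ s\le T .
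\]
The domain of this control law does not depend on $\mathcal Y^k$.
\end{corollary}

\begin{proof}
Order the decisions $(j,s)$ by $s-d^{[k,j]}$, breaking ties by $s$ and then by $j$. If $O_s^j\subsetneq O_{s'}^{j'}$, then $s<s'$ and
\[
s'-d^{[k,j']}\ge s+d^{[j,j']}-d^{[k,j']}\ge s-d^{[k,j]} .
\]
So this order is a schedule. The decisions from $a_r=(k,t)$ onward are exactly those with $s\ge t+d^{[k,j]}$. Hence $A_r=O_t^k$, $L_r=\emptyset$, and $\tau_r=t$, and $C_r$ is the stated list. Neither $H_r$ nor the arguments of $C_r$ contain an observation of agent $k$. Now apply Theorem~\ref{thm:struct}.
\end{proof}

\begin{corollary}\label{cor:recover}
If $d^{[1,j]}=1$ for all $j\ne1$, some optimal strategy has the form \eqref{eq:claimed}. In particular, for $K=2$, every system has an optimal strategy of that form if and only if $d^{[1,2]}=1$.
\end{corollary}

\begin{proof}
Use the chronological schedule that lists $(K,t),\dots,(1,t)$ at each time. Let $a_r=(k,t)$. Every decision of a later time knows $O_t^1$, so $A_r=\bigcap_{j\le k}O_t^j$. By Lemma~\ref{lem:obs}, this set determines the actions in $\hat A_t^k$. Also $L_r\subseteq\hat L_t^k$ and $H_r\subseteq\hat S_t^k$. Thus $\Pi_r$ is a marginal of $\hat\Pi_t^k$.

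The list $C_r$ consists of the prescriptions for $(j,t)$, $j>k$, with some observations in $\hat L_t^j\cap\hat A_t^k$ substituted. These observations belong to both $\hat S_t^k$ and $\hat A^k_t$, so their values can be read from $\hat\Pi_t^k$. Downward induction on $k$ now shows that $\psi_r(\Pi_r,C_r)$ is a function of $(\hat\Pi_t^k,\dots,\hat\Pi_t^K)$. The last claim follows with Proposition~\ref{prop:counter}.
\end{proof}

\subsection{The Best Schedule}

\begin{definition}
The \textit{width} of the information structure is
\begin{equation}\label{eq:width}
\Lambda:=\max_{\mathcal D}\ \min_{a\in\mathcal D}\ \Big\|O_a\setminus\bigcap_{a'\in\mathcal D}O_{a'}\Big\|,
\end{equation}
where $\mathcal D$ ranges over the nonempty sets of decisions. A \textit{size schedule} lists the decisions by nondecreasing $\|O_a\|$.
\end{definition}

A size schedule is a schedule because all alphabets have at least two symbols. Define
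\begin{equation}\label{eq:w}
w:=\max_k\sum_j\Big(\max_i\Big\{d^{[j,i]}+\Big\lfloor\frac{\sigma_k-\sigma_i}{K}\Big\rfloor\Big\}-d^{[j,k]}\Big).
\end{equation}

\begin{theorem}\label{thm:width}
Every schedule has $\max_r\|L_r\|\ge\Lambda$, and every size schedule attains equality. Moreover, $\Lambda\le n^w$. If all observation alphabets have $n$ symbols and $T\ge2D$, then $\Lambda=n^w$.
\end{theorem}

\begin{proof}
The first part follows the pattern of the min-max formula for graph degeneracy \cite{MB83}. Given a schedule and a set $\mathcal D$, let $a_r$ be the first element of $\mathcal D$. Then $A_r\subseteq\bigcap_{a'\in\mathcal D}O_{a'}$, so $\|L_r\|$ is at least the minimum in \eqref{eq:width}. For a size schedule, take $\mathcal D=\{a_r,\dots,a_R\}$. The quantity $\|O_a\setminus A_r\|=\|O_a\|/\|A_r\|$ is smallest at $a=a_r$. Hence $\|L_r\|\le\Lambda$.

It remains to evaluate \eqref{eq:width} with $\|\cdot\|$ replaced by the number of observations. Shifting all times in $\mathcal D$ forward by $D$, past the horizon if necessary, does not decrease any of the counts. For an upper bound, we may therefore assume that all times are at least $D$. Then $|O_t^k|=K(t+1)-\sigma_k$.

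Let $(k,t)\in\mathcal D$ have the fewest observations. Every $(i,s)\in\mathcal D$ satisfies
\[
s\ge s_i:=t-\lfloor(\sigma_k-\sigma_i)/K\rfloor .
\]
So the intersection over $\mathcal D$ contains all observations of agent $j$ up to time $\min_i(s_i-d^{[j,i]})$. The number of her observations in $O_t^k$ outside the intersection is at most
\begin{equation}\label{eq:count}
t-d^{[j,k]}-\min_i\big(s_i-d^{[j,i]}\big).
\end{equation}
This is the summand in \eqref{eq:w}, which proves $\Lambda\le n^w$.

For equality, let $k$ attain the maximum in \eqref{eq:w}, and choose $t$ so that $\min_is_i=D$. Since $0\le\sigma_i\le KD$, all $s_i$ are at most $2D$. In the set $\mathcal D=\{(i,s_i):i\in\mathcal K\}$, the decision $(k,t)$ has the fewest observations, and each count \eqref{eq:count} is exact.
\end{proof}

For equal alphabets, the best schedule sorts the decisions by $t-\sigma_k/K$ once $t\ge D$. In words, each agent's decisions are moved ahead by the average delay with which she hears from the team.

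\section{Simplification and Optimality}

\subsection{Simplification of the Structural Result}

Let $\Phi_t:=\PP(X_t\mid\bY_{t-1},U^{1:K}_{0:t-1})$ be the centralized predictor. It is computed from the observations and actions by the usual Bayes recursion, which does not depend on the strategy. Put $\rho_r:=\max\{0,\tau_r-D+1\}$. The \textit{register} $\Xi_r$ consists of the values of $A_r\setminus\bY_{\rho_r-1}$ and the commitments $C_{i,r}$ with $i<r$ and $t_i\ge\rho_r$.

\begin{theorem}\label{thm:simple}
For a size schedule, there is an optimal strategy of the form
\begin{equation}\label{eq:simple}
U_{a_r}=g_r(\Phi_{\rho_r},\Xi_r,L_r).
\end{equation}
Here $\Phi_{\rho_r}$ is a distribution on $\mathcal X$, $\|L_r\|\le\Lambda$, and $\Xi_r$ takes at most $n^{KD}m^{2K(\Lambda+D)}$ values. The pair $(\Phi_{\rho_r},\Xi_r)$ is updated recursively from $\Gamma_r$ and $Z_{r+1}$.

Restricted to the information states reachable under some strategy, the DP \eqref{eq:dp} has at most
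\begin{equation}\label{eq:size}
R\,(nm)^R\,m^{2K\Lambda}
\end{equation}
state--prescription pairs over all stages.
\end{theorem}

\begin{proof}
Write $\tau=\tau_r$ and $\rho=\rho_r$, and fix a realization of $A_r$ of positive probability. Let $y$ be a realization of $\bY_\tau$ that extends it. The joint actions $u_s(y)$, $s<\tau$, are given by the commitments at stage $r$. Since $\bY_{\rho-1}\subseteq A_r$, they do not vary with $y$ for $s<\rho$. Therefore $\PP(X_\tau=x_\tau,\bY_\tau=y)$ is proportional, as a function of $(x_\tau,y)$, to
\[
\sum_{x_{\rho:\tau-1}}\Phi_\rho(x_\rho)\prod_{s=\rho}^{\tau}\PP(y_s\mid x_s)\prod_{s=\rho}^{\tau-1}\PP\big(x_{s+1}\mid x_s,u_s(y)\big),
\]
with the observation and transition kernels of \eqref{eq:sys}. Normalizing gives $\Pi_r$. Thus $(\Pi_r,C_r)$ is a function of $(\Phi_\rho,\Xi_r)$ that does not depend on the strategy, and Theorem~\ref{thm:struct} gives \eqref{eq:simple}.

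To update the pair, append $\Gamma_r$ and $Z_{r+1}$ to the register, and substitute $Z_{r+1}$ into the commitments. If $\rho_{r+1}=\rho+1$, the register now contains all observations and actions of time $\rho$. Use them to compute $\Phi_{\rho+1}$, and delete them.

We next bound the total length of the commitments. Fix an agent $k$, and consider the sets $O_s^k\setminus A_r$ for her decisions at stages up to $r$. Each is contained in some $L_i$, so it has at most $\Lambda$ realizations. Suppose that $s\ge1$ and that the set contains an observation of agent $j$. By part 1 of Lemma~\ref{lem:window}, it contains $Y^j_{s-d^{[j,k]}}$, which is not in $O^k_{s-1}$. Hence
\[
\|O_{s-1}^k\setminus A_r\|\le\tfrac12\|O_s^k\setminus A_r\|.
\]
So the tables with nonempty arguments have total length at most $2\Lambda$. Each other table has length one.

By Lemma~\ref{lem:window}, $\Xi_r$ has at most $KD$ observations and at most $2D$ commitments per agent. This gives the bound on $\Xi_r$. Finally, the realization of $A_r$ and the commitments $C_{i,r}$, $i\le r$, determine $\Phi_\rho$, $\Xi_r$, and $\Gamma_r$, and hence $(\Pi_r,C_r,\Gamma_r)$. They take at most $n^Rm^{K(2\Lambda+T+1)}$ values. Summing over the $R$ stages gives \eqref{eq:size}.
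\end{proof}

\subsection{Lower Bounds}

Theorem~\ref{thm:width} compares schedules only with each other. We now allow arbitrary information states and arbitrary choices.

\begin{definition}\label{def:dp}
Fix all data of a system except the costs $c=(c_0,\dots,c_T)$. A \textit{cost-independent DP} is a finite acyclic recursion
\begin{equation}\label{eq:gendp}
J(\nu)=\min_{\gamma\in\mathcal G(\nu)}\Big\{\langle\ell_{\nu,\gamma},c\rangle+\sum_{\nu'}\mu(\nu'\mid\nu,\gamma)J(\nu')\Big\}
\end{equation}
with a root $\nu_0$, such that $J(\nu_0)$ is the optimal cost of Problem 1 for every $c$. The nodes $\nu$, the finite nonempty sets $\mathcal G(\nu)$, the vectors $\ell_{\nu,\gamma}$, and the weights $\mu\ge0$ do not depend on $c$. The \textit{size} is the number of pairs $(\nu,\gamma)$.
\end{definition}

The designer's DP, the common information DP, and \eqref{eq:dp} all have this form when restricted to their reachable states.

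\begin{theorem}\label{thm:lower}
1) There is an absolute constant $\eta>0$ with the following property. Fix any network, horizon, and observation alphabets, and give each agent $m\ge16$ actions. Then there is a system with at most $3K\Lambda\sqrt m$ states for which every cost-independent DP has size at least $m^{\eta\Lambda}$.

2) Fix a network and a horizon $T\ge2D$. Give each agent $n$ observation symbols and 16 actions. Under ETH, no algorithm computes the optimal cost in time $2^{o(n^w)}$ times a polynomial in the input length.
\end{theorem}

For a fixed network and horizon $T\ge2D$, with $n$ symbols and $m\ge16$ actions per agent, \eqref{eq:size} is $m^{O(n^w)}$. So the least worst-case size of a cost-independent DP is $m^{\Theta(n^w)}$. Each pair in \eqref{eq:dp} is processed with polynomially many arithmetic operations, so the exponent in part 2 is matched as well.

The proof uses three lemmas. The first says that a team of width $\Lambda$ can be made to label any sparse graph on $\Lambda$ vertices.

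\begin{lemma}\label{lem:embed}
Let $F$ be a graph of maximum degree at most three with at most $\Lambda$ vertices. Let $\Sigma$ be a finite set, and let each agent have at least $|\Sigma|^4$ actions. There is a system with the following properties.

1) A \textit{test} is drawn uniformly from a set $\mathcal T$, with $|\mathcal T|\le3K\Lambda$ and $|\mathcal X|=|\mathcal T||\Sigma|^2$. The test and a \textit{record} in $\Sigma^2$ are functions of $(X_T,U_T^{1:K})$. Under a given strategy, the test determines the record.

2) There is one test for each vertex and one for each edge. The others are \textit{link tests}. Call a strategy \textit{consistent} if every link test records two equal symbols.

3) The records of a consistent strategy are determined by a labeling $x:V(F)\to\Sigma$. The vertex $v$ records $(x_v,x_v)$, and the edge $vv'$, in a fixed orientation, records $(x_v,x_{v'})$. Every labeling arises from a consistent strategy.

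For a fixed network, horizon, and $\Sigma$, the system can be constructed in time polynomial in $\Lambda$ and the alphabet sizes.
\end{lemma}

\begin{proof}
See Appendix A.
\end{proof}

\begin{lemma}\label{lem:code}
There is an absolute constant $\eta_0>0$ such that, for all integers $N,b\ge1$, there are a graph $F$ of maximum degree at most three with at most $N$ vertices and a set $\mathscr C$ of at least $2^{\eta_0bN}$ labelings $V(F)\to\mathbb F_2^b$ with the following property. For distinct $x,y\in\mathscr C$, the set $\{v:x_v\ne y_v\}$ induces a connected subgraph.
\end{lemma}

\begin{proof}
See Appendix B.
\end{proof}

\begin{lemma}\label{lem:clique}
Let a polytope $Q$ have $M\ge2$ vertices that are pairwise joined by edges. If a recursion of the form \eqref{eq:gendp} satisfies $J(\nu_0)=\min_{q\in Q}\langle q,c\rangle$ for every vector $c$, then its size is at least $M$.
\end{lemma}

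\begin{proof}
See Appendix C.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In a system given by Lemma~\ref{lem:embed}, let $q^{\boldsymbol g}\in\{0,1\}^{\mathcal T\times\Sigma^2}$ indicate the record of each test under $\boldsymbol g$. For weights $\theta:\mathcal T\times\Sigma^2\to\mathbb R$, let the only cost be $c_T=|\mathcal T|\,\theta(\text{test},\text{record})$. This cost is linear in $\theta$, and $\mathcal J(\boldsymbol g)=\langle q^{\boldsymbol g},\theta\rangle$. Let $Q$ be the convex hull of the vectors $q^{\boldsymbol g}$. Write $q^x$ for the vector of a consistent strategy with labeling $x$. Each $q^x$ is a vertex of $Q$, since $Q$ lies in the unit cube.

1) Let $b=\lfloor\frac14\log_2m\rfloor\ge\frac18\log_2m$ and $\Sigma=\mathbb F_2^b$. Take $F$ and $\mathscr C$ from Lemma~\ref{lem:code} with $N=\Lambda$. The resulting system has at most $3K\Lambda\sqrt m$ states.

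Fix distinct $x,y\in\mathscr C$. Let $\theta$ be $0$ on the pairs (test, record) that occur in $q^x$ or $q^y$, and $1$ elsewhere. A strategy of cost zero is consistent, say with labeling $x'$. The vertex tests force $x'_v\in\{x_v,y_v\}$ for all $v$. If $x$ and $y$ differ at both ends of an edge, its test forces $x'$ to follow the same one of them at both ends. By connectivity, $x'\in\{x,y\}$. Hence the face of $Q$ that minimizes $\theta$ is the segment from $q^x$ to $q^y$.

Thus the vertices $q^x$, $x\in\mathscr C$, are pairwise joined by edges. A cost-independent DP, restricted to the costs above, computes $\min_{q\in Q}\langle q,\theta\rangle$. By Lemma~\ref{lem:clique}, its size is at least $|\mathscr C|\ge m^{\eta_0\Lambda/8}$.

2) Under ETH, the independence number of $N$-vertex graphs of maximum degree three cannot be computed in time $2^{o(N)}$ \cite{IPZ,JS99}. Let $F$ be such a graph, with $N\ge2$. The set $\{(1,0),(2,0)\}$ in \eqref{eq:width} shows that $w\ge1$. Take $n=\lceil N^{1/w}\rceil$, so that $N\le\Lambda=n^w\le2^wN$.

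Apply Lemma~\ref{lem:embed} with $\Sigma=\{0,1\}$. Give weight $N+1$ to a link test with unequal symbols, weight $2$ to an edge test with record $(1,1)$, and weight $-1$ to a vertex test with record $(1,1)$. All other weights are $0$. An inconsistent strategy has positive cost. A consistent one costs
\[
2\sum_{vv'\in E(F)}x_vx_{v'}-\sum_vx_v .
\]
If both ends of an edge have label $1$, changing one to $0$ lowers this cost. So the optimal cost is minus the independence number. The instance has size polynomial in $N$, and an algorithm as in the statement would solve it in time $2^{o(N)}$.
\end{proof}

\subsection{Comparison with the Common Information Approach}

Let all agents have $n$ symbols and $m$ actions, and let $T\ge2D$. Even with the actions removed by Lemma~\ref{lem:obs}, the largest private information $O_t^k\setminus\bigcap_jO_t^j$ contains
\[
w_c:=\sum_j\max_id^{[j,i]}-\min_k\sigma_k
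\]
observations for $t\ge D$. So the common information DP minimizes over at least $m^{n^{w_c}}$ prescriptions.

A chronological schedule has $|L_r|\le w_c$, and hence $w\le w_c$ by Theorem~\ref{thm:width}. Reordering the agents within a time step saves at most $K$ observations, because $A_r\subseteq\bigcap_jO_{t_r+1}^j$ for a chronological schedule when $t_r<T$. Any larger gain requires leaving chronological order. Three examples follow.

\begin{center}
\footnotesize
\begin{tabular}{lcc}
\hline
Network & $w_c$ & $w$\\
\hline
Two agents, delays $d,d'$ & $\max\{d,d'\}$ & $\lfloor(d+d')/2\rfloor$\\
Two-way path, unit delays & $K(K-1)/2$ & $\lfloor K^2/4\rfloor$\\
Cluster and remote agent & $(K-1)(D-1)+1$ & $<2D$\\
\hline
\end{tabular}
\end{center}

The values of $w_c$ and the first row follow by substitution. For the other values of $w$, dropping the floor in \eqref{eq:w} gives
\begin{equation}\label{eq:wbar}
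w\le\sum_j\max_i\big(d^{[j,i]}-\sigma_i/K\big).
\end{equation}

On the path, $|\sigma_{i+1}-\sigma_i|=|2i-K|<K$. So the maximum in \eqref{eq:wbar} is attained at an endpoint, and it equals $|j-(K+1)/2|$. These numbers sum to $\lfloor K^2/4\rfloor$. The set $\mathcal D=\{(1,D),(K,D)\}$ gives the matching lower bound.

In the last row, agents $1,\dots,K-1$ are at delay one from each other, and at delay $D$ to and from agent $K$. Then $\sigma_K=(K-1)D$, and $\sigma_i=K-2+D$ for $i<K$. Each $j<K$ contributes $D/K$ to \eqref{eq:wbar}, and $j=K$ contributes at most $(K-1)D/K$. Thus $w<2D$ for a cluster of any size, while $w_c$ grows linearly with $K$ when $D\ge2$.

\begin{remark}
For two agents with $d^{[1,2]}\ge d^{[2,1]}+2$, the tables of \cite{DM19} involve only $d^{[2,1]}<w$ observations. Fix $T\ge2D$ and $m=16$. A DP with a bounded number of stages that chooses only such tables, and branches only on observations and actions, has size $2^{O(n^{w-1})}$. By Theorem~\ref{thm:lower}, no choice of cost-independent information states can make it exact on all systems.
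\end{remark}

\section{Discussion and Concluding Remarks}

Data in transit matter because they determine what other agents will do, and the beliefs in \eqref{eq:claimed} can miss this. Outstanding commitments supply the missing information. They also allow the coordinator to take decisions in the order of how much they know, and this order attains the optimal exponent.

\subsection{Aspects of Computation and Implementation}

The indexing question of \cite{DM19} has a simple answer in our framework: one should order pairs of an agent and a time, by the size of their memories. For equal alphabets, the exponent $w$ is computed from the shortest-path delays in $O(K^3)$ operations. Online, each agent runs the recursion of Theorem~\ref{thm:simple} up to her current stage, using only data she has received. The size of the DP can still be doubly exponential in the delays, and Theorem~\ref{thm:lower} shows that this cannot be avoided in general.

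\subsection{Future Research Directions}

The exponents in \eqref{eq:size} and Theorem~\ref{thm:lower} differ by a factor of order $K$, in addition to the term that depends on the horizon. Our lower bounds use at least 16 actions, time-varying dynamics, and a state space that grows with the width. Smaller or more structured systems may be easier. We have also not classified the validity of \eqref{eq:claimed} when agent 1 reaches some, but not all, of the other agents in one step.

\section*{Appendix A\\Proof of Lemma~\ref{lem:embed}}

We use K\H{o}nig's theorem: a bipartite multigraph of maximum degree $\Delta$ has a proper edge coloring with $\Delta$ colors, and one can be found in polynomial time.

\textit{Step 1: The decisions.} Let $\mathcal D$ attain \eqref{eq:width}. If it contains two decisions of one agent, deleting the later one changes neither the intersection nor the minimum. So we may write $\mathcal D=\{a^1,\dots,a^p\}$ with $p\le K$. The set $\{(1,0),(2,0)\}$ shows that $\Lambda\ge2$, and hence $p\ge2$. Put $B_i=O_{a^i}\setminus\bigcap_jO_{a^j}$, and number the decisions so that
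\[
\Lambda=\|B_1\|\le\dots\le\|B_p\|.
\]
Note that $\bigcap_iB_i=\emptyset$. Identify $V(F)$ with a subset of $\mathcal Y(B_1)$.

\textit{Step 2: Two classes of edges.} Join a new vertex to all vertices of odd degree, and follow an Euler tour in each component. This orients $F$ with all in-degrees and out-degrees at most two. Let $z_1^-(e)$ and $z_1^+(e)$ be the tail and the head of $e$. Apply K\H{o}nig's theorem to the bipartite graph of tails and heads. It assigns classes $\kappa(e)\in\{1,2\}$ such that $z_1^-$ and $z_1^+$ are both injective on each class.

\textit{Step 3: Routing.} For each class, we construct injective maps $z_i^-,z_i^+$ from that class to $\mathcal Y(B_i)$ with two properties:

(a) for each sign, $z_i^\pm(e)$ and $z_{i+1}^\pm(e)$ agree on $B_i\cap B_{i+1}$;

(b) $z_i^-(e)$ and $z_i^+(e)$ agree outside $B_1\cap\dots\cap B_i$.

Property (b) is vacuous for $i=1$. Given $z_i^\pm$, form a bipartite multigraph on two copies of $\mathcal Y(B_i\cap B_{i+1})$, in which $e$ joins the restrictions of $z_i^-(e)$ and $z_i^+(e)$. By injectivity, its degrees are at most
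\[
\|B_i\setminus B_{i+1}\|\le\|B_{i+1}\setminus B_i\|.
\]
So it has a proper edge coloring $\zeta$ with colors in $\mathcal Y(B_{i+1}\setminus B_i)$. Define $z_{i+1}^\pm(e)$ to equal $z_i^\pm(e)$ on $B_i\cap B_{i+1}$ and $\zeta(e)$ on $B_{i+1}\setminus B_i$. These maps are injective because the coloring is proper. They satisfy (a) and (b) by construction. At the last index, (b) gives $z_p^-(e)=z_p^+(e)$.

\textit{Step 4: The tests.} Read each action, through a fixed surjection, as an element of $\Sigma^4$ with components indexed by $\{1,2\}\times\{-,+\}$. Define the \textit{answer} of $a^1$ to be its first component. For $i\ge2$, define the \textit{answer} of $a^i$ for $(e,\pm)$ to be its component $(\kappa(e),\pm)$. Each test sets some observations as listed below. All other observations equal a fixed default symbol.

\begin{itemize}
\item The vertex test $v$ shows $v$ on $B_1$. It records the answer of $a^1$ twice.
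\item The link test $(e,\pm,i)$, $1\le i<p$, shows $z_i^\pm(e)$ on $B_i$ and $z_{i+1}^\pm(e)$ on $B_{i+1}$. This is possible by (a). It records the answers of $a^i$ and $a^{i+1}$ for $(e,\pm)$.
\item The edge test $e$ shows $z_p^-(e)=z_p^+(e)$ on $B_p$. It records the answers of $a^p$ for $(e,-)$ and $(e,+)$.
\end{itemize}

There are at most $\Lambda+\frac32\Lambda(2p-1)\le3K\Lambda$ tests. The state consists of the test and two symbols of $\Sigma$, initially set to a default. The dynamics overwrite these symbols with the required answers as they are given. Answers given at time $T$ are read directly from $U_T^{1:K}$. Observations are deterministic functions of the time and the test. This is a system of the form \eqref{eq:sys}, with properties 1 and 2.

\textit{Step 5: Consistent strategies.} The observations in $\bigcap_jO_{a^j}$ always equal the default. By Lemma~\ref{lem:obs}, a strategy therefore acts at $a^i$ through a table $G_i:\mathcal Y(B_i)\to\Sigma^4$, and any such tables are feasible. Let $x_v$ be the first component of $G_1(v)$. Consistency says exactly that, for all $e$, both signs, and all $i\ge2$,
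\begin{equation}\label{eq:consistent}
G_i\big(z_i^\pm(e)\big)_{(\kappa(e),\pm)}=x_{z_1^\pm(e)} .
\end{equation}
In that case, all records are determined by $x$, and they are as stated in property 3. Conversely, by injectivity within each class, the left sides of \eqref{eq:consistent} are distinct table entries. So \eqref{eq:consistent} can be satisfied for every labeling $x$. All steps take polynomial time for a fixed network, horizon, and $\Sigma$.

\section*{Appendix B\\Proof of Lemma~\ref{lem:code}}

We use the following result of Gallager \cite[Ch.~2]{Gallager}. There is $\alpha>0$ such that, for every sufficiently large multiple $N'$ of six, some binary $(N'/2)\times N'$ matrix has three ones per column, six ones per row, and no nonzero kernel vector of weight less than $\alpha N'$.

\textit{Step 1.} Let $\mathscr C$ be the kernel of this matrix acting on $(\mathbb F_2^b)^{N'}$. It is a group with at least $2^{bN'/2}$ elements. Every nonzero element has support of size at least $\alpha N'$, as one sees from a nonzero bit plane.

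Join two coordinates if some row has a one in both. This graph has degree at most 15. Let $x\in\mathscr C$ be nonzero, and consider the components of the subgraph induced by its support. Each row meets at most one component. So the restriction of $x$ to a component, extended by zero, is again in $\mathscr C$. Hence every component has at least $\alpha N'$ vertices.

\textit{Step 2.} Take $h=\lceil2/\alpha^2\rceil$ independent uniform permutations of the coordinates. Join each vertex to its images, ignoring loops and repeated edges. Fix two disjoint sets of size at least $\alpha N'$. One permutation maps no element of the first into the second with probability at most $(1-\alpha)^{\alpha N'}\le e^{-\alpha^2N'}$. There are at most $4^{N'}$ pairs of sets, and $4^{N'}e^{-2N'}<1$. So some choice of permutations joins every such pair by an edge.

In the resulting graph, the support of every nonzero element of $\mathscr C$ induces a connected subgraph. The maximum degree is at most $\Delta:=15+2h$. Since $\mathscr C$ is a group, any two distinct elements differ on a connected set.

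\textit{Step 3.} Replace each vertex by a path on $\Delta$ vertices, attach its edges to distinct vertices of that path, and repeat its label along the path. This preserves the connectivity property. The new graph has $\Delta N'$ vertices and maximum degree at most three.

Let $N'$ be the largest multiple of six with $\Delta N'\le N$. For $N$ at least an absolute constant $N_0$, Gallager's result applies and $N'\ge N/(2\Delta)$. For $N<N_0$, use a single vertex with all $2^b$ labels. The lemma follows with $\eta_0=\min\{1/(4\Delta),1/N_0\}$.

\section*{Appendix C\\Proof of Lemma~\ref{lem:clique}}

\textit{Step 1: Polytopes at the nodes.} Define recursively
\[
Q_\nu:=\operatorname{conv}\bigcup_{\gamma\in\mathcal G(\nu)}\Big(\ell_{\nu,\gamma}+\sum_{\nu'}\mu(\nu'\mid\nu,\gamma)\,Q_{\nu'}\Big),
\]
where the sums are Minkowski sums. Since $\mu\ge0$, induction gives $J(\nu)=\min_{q\in Q_\nu}\langle q,c\rangle$ for every $c$. Hence $Q_{\nu_0}=Q$.

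Let $q^1,\dots,q^M$ be the given vertices. For each $i$, choose a cost that is minimized over $Q$ only at $q^i$. Let $\gamma^i(\nu)$ be a minimizer in \eqref{eq:gendp} for this cost, and set
\[
v^i(\nu):=\ell_{\nu,\gamma^i(\nu)}+\sum_{\nu'}\mu\big(\nu'\mid\nu,\gamma^i(\nu)\big)v^i(\nu')\in Q_\nu .
\]
This vector attains $J(\nu)$, so $v^i(\nu_0)=q^i$.

Say that $i$ \textit{visits} $\nu$ if there is a path from the root to $\nu$ that follows the choices $\gamma^i$ and has positive weights. Let $\epsilon>0$ be the product of these weights. Replacing one summand at each node of the path shows that
\begin{equation}\label{eq:swap}
q^i+\epsilon\big(v-v^i(\nu)\big)\in Q\qquad\text{for all }v\in Q_\nu .
\end{equation}

\textit{Step 2: Common visitors.} Suppose that $i\ne j$ both visit $\nu$, and put $\delta=v^j(\nu)-v^i(\nu)$. By \eqref{eq:swap}, both $q^i+\epsilon\delta$ and $q^j-\epsilon'\delta$ lie in $Q$ for some $\epsilon,\epsilon'>0$. Take a cost $c$ that is minimized over $Q$ exactly on the edge between $q^i$ and $q^j$. The two inclusions give $\langle\delta,c\rangle\ge0$ and $\langle\delta,c\rangle\le0$. So $q^i+\epsilon\delta$ lies on that edge, and
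\[
v^j(\nu)-v^i(\nu)=\lambda_{ij}(q^j-q^i)
\]
for a scalar $\lambda_{ij}=\lambda_{ji}$.

For three visitors $i,j,l$, add these identities around the triangle. Three distinct vertices of a polytope are affinely independent, so $\lambda_{ij}=\lambda_{jl}=\lambda_{li}$. Thus all the scalars at $\nu$ coincide. It follows that $i\mapsto v^i(\nu)$ is either constant or injective on the visitors of $\nu$. Call $\nu$ \textit{separating} if it has at least two visitors and this map is injective. The root is separating.

\textit{Step 3: Counting.} Fix a topological order of the nodes, with each node before its successors. For each $i$, let $\nu_i$ be the last separating node that $i$ visits.

Suppose that some $j\ne i$ also visits $\nu_i$ and makes the same choice there. Since $v^i(\nu_i)\ne v^j(\nu_i)$, some successor $\nu'$ of positive weight under that choice has $v^i(\nu')\ne v^j(\nu')$. Both $i$ and $j$ visit $\nu'$, so $\nu'$ is separating by Step 2. This contradicts the choice of $\nu_i$. Therefore the $M$ pairs $(\nu_i,\gamma^i(\nu_i))$ are distinct.

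\end{document}
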